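\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\mean}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Multiperiodic Processes: \\
  A Short Proof of Hilberg's Law and a Criterion of Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  D\k{e}bowski showed that multiperiodic processes have zero entropy
  rate under a moment condition and that linearly growing periods
  produce the laws of Zipf, Heaps, and Hilberg. We give a shorter
  proof. The probability of a sample is a product with one factor per
  seed, and its logarithm gives the block entropy to within $\log e$
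  bits per observed type. This recovers the original entropy bounds,
  weakens the moment condition to a necessary and sufficient one, and
  finds the exact order $t^\beta\log t$ in Hilberg's law. The
  accompanying claim that all multiperiodic processes are ergodic is
  false, and it fails for every one of the original linear examples.
  We determine when ergodicity holds and restore it, for each Hilberg
  exponent, by taking powers of two as periods.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

Hilberg \cite{Hilberg} conjectured that the entropy of a text in
natural language grows like a fractional power of its length. The
conjecture has lately been used to explain the scaling of language
models \cite{DScaling,Cagnetta}. Multiperiodic processes were designed
by D\k{e}bowski \cite{D} as elementary sources that realize such
growth with no linear term. The aim of this article is to make their
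analysis as elementary as their definition.

We use the following notation. Symbols $\log$ and $\ln$ stand for the
binary and the natural logarithm, $X_1^t:=(X_1,\ldots,X_t)$, and
$H(X):=\mean(-\log P(X))$. Relation $f\asymp g$ means that $f/g$ stays
between two positive constants for large arguments. Implied constants
may depend on the periods but not on $k$ or $t$.

A multiperiodic process $(K_t)_{t\in\mathbb{Z}}$ is specified by
integer periods $\pi_k\ge 2$. Informally, number $1$ takes every
$\pi_1$-th position, number $2$ takes every $\pi_2$-th of the
positions left free, and so on. The offsets of these progressions are
independent uniform variables $\Sigma_k$, called seeds. For a sample
length $t\ge 1$, we put
\begin{align}
  \V_t:=\{K_1,\ldots,K_t\},
  \qquad
  V_t:=\#\V_t,
  \qquad
  v_k:=P(k\in\V_t),
\end{align}
so that $\mean V_t=\sum_k v_k$. Entries of the sample are called
tokens and elements of $\V_t$ are called types.

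The main result of \cite{D} is a sandwich bound for the block entropy
with two consequences. The bound \cite[Theorem 14]{D} says that for
all $q\ge 1$,
\begin{align}
  \label{Original}
  u_t-1\le H(K_1^t)\le
  (e\mean V_t+3)\bigl((q+2)\log t+q\log\mean K_0^{1/q}\bigr)+2,
\end{align}
where $u_t$ is the function of periods recalled in (\ref{Thresholds}).
The first consequence \cite[Theorem 15]{D} is that $H(K_1^t)/t\to 0$
if $\mean K_0^{1/q}<\infty$ for some $q\ge 1$. The second
\cite[Section 3.4.2]{D} concerns the linear periods
$\pi_k=1+\lceil ck\rceil$ with $c>0$. They yield Zipf's law, Heaps'
law, and Hilberg's law,
\begin{align}
  \label{Laws}
  P(K_0=k)\asymp k^{-\alpha},
  \qquad
  \mean V_t\asymp t^\beta,
  \qquad
  H(K_1^t)=t^{\beta+o(1)},
\end{align}
where $\alpha:=(c+1)/c$ and $\beta:=1/\alpha$.

We obtain these statements by computing the probability of a sample.
The sample constrains each seed separately, so this probability is a
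product. A type that is present contributes the factor $1/\pi_k$. A
type that is absent contributes a factor whose expected cost is at
most $v_k\log e$ bits, because $\ln x\le x-1$. Hence
\begin{align}
  \label{Main}
  \sum_{k=1}^\infty v_k\log\pi_k
  \le H(K_1^t)\le
  \sum_{k=1}^\infty v_k\log(e\pi_k).
\end{align}
Inserting two elementary bounds for $v_k$ gives (\ref{Original}) and
(\ref{Laws}). It also shows that the entropy rate vanishes exactly
when $H(K_0)<\infty$ and that $H(K_1^t)\asymp t^\beta\log t$ for the
linear periods.

One further assertion of \cite{D} has to be corrected. According to
\cite[Theorem 4]{D}, every multiperiodic process is stationary,
ergodic, and non-mixing. We prove the first and the third property.
The second one, however, holds if and only if
\begin{align}
  \label{Coprime}
  \gcd(\pi_j-1,\pi_k)=1 \quad\text{for all } j<k,
\end{align}
and the linear periods violate this condition for every $c>0$. Powers
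of two satisfy it trivially and can be tuned to obey (\ref{Laws}).
Thus the conclusion announced in \cite{D} stands: for every
$\beta\in(0,1)$ there is an ergodic multiperiodic process with zero
entropy rate and all three power laws.

\paragraph{Organization of the article.}

Section \ref{secContext} relates our argument to earlier work. Section
\ref{secMultiperiodic} contains all proofs and invokes no result of
\cite{D}. Section \ref{secConclusion} concludes.

\section{Research context}
\label{secContext}

\subsection{Related constructions}

\paragraph{Sources with Hilberg's law.}

In a Santa Fe process \cite{DSantaFe}, each new type reveals one
hidden bit, so the sublinear part of the block entropy equals the
expected number of types. Inequality (\ref{Main}) is an analogue in
which type $k$ reveals about $\log\pi_k$ bits and the linear part is
absent. Zero entropy rate was achieved earlier, by a much longer
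construction, in \cite{DRegular}.

\paragraph{Toeplitz sequences.}

Filling free positions with periodic patterns is the Toeplitz
construction of Jacobs and Keane \cite{JK}. The common divisors of the
length of a pattern and of its number of holes are known to matter for
such sequences, see Cassaigne and Karhum\"aki \cite{CK}. Condition
(\ref{Coprime}) is of the same kind. We derive it by the standard test
of whether a cyclic extension of a cycle is again a cycle.

\subsection{The original proof}

\paragraph{What is borrowed.}

The only earlier proof of (\ref{Original}) and (\ref{Laws}) that we
know is the one in \cite{D}. Three of its ingredients are kept and
reproved below: the decimation rule \cite[Theorem 2]{D}, the recursion
for waiting times \cite[Theorem 7]{D}, and the union bound for $v_k$
\cite[Theorem 10]{D}, where a technique of Khmaladze \cite{Khmaladze}
is adapted. Our product formula is a quantitative form of the
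observation that a sample and the seeds of its types determine one
another \cite[Theorem 13]{D}.

\paragraph{What is removed.}

In \cite{D}, the seeds of the observed types are encoded using the
largest token $M_t$ of the sample. The code length involves the
product $V_t\log M_t$ of dependent variables. These are separated by a
lemma based on the H\"older inequality, with an exponent tuned to $t$.
The outcome has order $\mean V_t\log t$, so the zero entropy rate
requires another theorem, which controls the type-token ratio under a
third logarithmic moment. The marginal distribution is found through
relative frequencies and the ergodic theorem. None of these steps
occurs here. The sums in (\ref{Main}) are linear in $v_k$, so no
dependence between types needs to be estimated.

\subsection{Road map of results}

The table shows where each claim is treated. Theorem
\ref{theoErgodic} serves only the correction and is not used in any
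entropy estimate.
\begin{center}
  \begin{tabular}{llll}
    claim & in \cite{D} & here & outcome \\
    \hline
    stationarity, no mixing & Theorem 4
    & Theorem \ref{theoStationary} & the same \\
    ergodicity & Theorem 4
    & Theorems \ref{theoErgodic}, \ref{theoDyadic} & corrected \\
    entropy bound & Theorem 14
    & Theorems \ref{theoMain}, \ref{theoMoment} & sharper \\
    zero entropy rate & Theorem 15
    & Theorem \ref{theoRate} & optimal condition \\
    power laws & Section 3.4.2
    & Theorems \ref{theoLaws}, \ref{theoLinear} & exact orders
  \end{tabular}
\end{center}

\section{Multiperiodic sequences and processes}
\label{secMultiperiodic}

We first define the process and settle its ergodic properties. Then we
bound the probabilities $v_k$, express the block entropy through them,
and apply the result to particular periods.

\subsection{Definition}
\label{secDefinition}

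\subsubsection{The clock}

Fix integers $\pi_k\ge 2$, $k\in\mathbb{N}$, such that
$\sum_k 1/\pi_k=\infty$. The coordinates of a state
$\phi\in\prod_k\{1,\ldots,\pi_k\}$ are called hands. To move hand $k$
is to subtract $1$ from $\phi_k$ modulo $\pi_k$, so that $1$ turns
into $\pi_k$. Put $\kappa(\phi):=\inf\{k:\phi_k=1\}$ and let $T$ be
the map that moves exactly the hands $k\le\kappa(\phi)$.

Whether a hand moves depends only on the hands before it. Hence $T$
induces a map $T_m$ on the finitely many states of the first $m$
hands. For the same reason, equation $T\phi=\psi$ can be solved
uniquely for $\phi_1,\phi_2,\ldots$ in turn. Thus $T$ and all $T_m$
are bijections.

\begin{definition}[multiperiodic process]
  Let $\Sigma=(\Sigma_k)_{k\in\mathbb{N}}$ consist of independent
  seeds, with $\Sigma_k$ uniform on $\{1,\ldots,\pi_k\}$. The
  multiperiodic process is
  \begin{align}
    K_t:=\kappa(T^{t-1}\Sigma), \qquad t\in\mathbb{Z}.
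  \end{align}
\end{definition}

Map $T$ is one step of the Infinite Clock, so this is the process of
\cite[Definitions 1 and 2]{D}. The proviso made there, that infinitely
many seeds equal $1$ almost surely, amounts to $\sum_k 1/\pi_k=\infty$
by the Borel-Cantelli lemmas.

\begin{lemma}[decimation rule]
  \label{lemRule}
  List in increasing order the times $s\in\{1,\ldots,t\}$ such that
  $K_s\ge k$, and let $N_k$ be their number. This list is a function
  of $\Sigma_1^{k-1}$. Its $i$-th entry $s$ satisfies $K_s=k$ if and
  only if $i\equiv\Sigma_k \pmod{\pi_k}$. In particular, $N_k$ is
  independent of $\Sigma_k$ and
  \begin{align}
    \label{Seen}
    k\in\V_t \iff \Sigma_k\le N_k.
  \end{align}
\end{lemma}
\begin{proof}
  Condition $K_s\ge k$ says that none of the first $k-1$ hands shows
  $1$ at time $s$, and these hands evolve on their own. Hand $k$ moves
  exactly at such times. At the $i$-th of them, it therefore shows
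  $\Sigma_k-(i-1)$ modulo $\pi_k$.
\end{proof}

\subsubsection{Stationarity and ergodicity}

The marginal distribution can be read off the seeds.

\begin{theorem}
  \label{theoStationary}
  The multiperiodic process is stationary, almost surely finite, and
  not mixing. Moreover,
  \begin{align}
    \label{Marginal}
    f_k:=P(K_0\ge k)=\prod_{j<k}\Bigl(1-\frac{1}{\pi_j}\Bigr),
    \qquad
    p_k:=P(K_0=k)=\frac{f_k}{\pi_k}.
  \end{align}
\end{theorem}
\begin{proof}
  Each permutation $T_m$ preserves the uniform distribution. Hence $T$
  preserves the law of $\Sigma$ and the process is stationary.
  Formulas (\ref{Marginal}) hold since $K_1$ is the index of the first
  seed equal to $1$. Finiteness follows from
  $f_k\le\exp(-\sum_{j<k}1/\pi_j)\to 0$. Mixing fails because
  $P(K_1=K_{1+n\pi_1}=1)=1/\pi_1\neq 1/\pi_1^2$ for all $n$.
\end{proof}

The proof of \cite[Theorem 4]{D} asserts that all states of the first
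$m$ hands communicate. The following example shows that they need not.

\begin{example}
  Let $\pi_k=k+1$. Permutation $T_3$ splits the $24$ states into two
  cycles of length $12$, passing through $(1,1,1)$ and $(1,1,2)$. If
  we write $\ast$ for tokens greater than $3$, these cycles output,
  respectively,
  \begin{align*}
    &1,2,1,3,1,\ast,1,2,1,\ast,1,\ast, \\
    &1,2,1,\ast,1,3,1,2,1,\ast,1,\ast.
  \end{align*}
  Thus the shift-invariant event that block $(2,1,3)$ occurs somewhere
  has probability $1/2$.
\end{example}

\begin{theorem}
  \label{theoErgodic}
  The multiperiodic process is ergodic if and only if (\ref{Coprime})
  holds.
\end{theorem}
\begin{proof}
  By Lemma \ref{lemRule} and induction on $k$, sequence
  $K_1,K_2,\ldots$ contains infinitely many tokens $\ge k$, and
  $\Sigma_k$ is the rank of the first $k$ among them. So the path and
  the seeds determine one another, and the process is ergodic if and
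  only if $T$ is.

  Next, $T$ is ergodic if and only if each $T_m$ is a single cycle.
  Indeed, a proper cycle of $T_m$ defines a nontrivial invariant
  event. Conversely, if $T_m$ is a single cycle and $A$ is invariant,
  then $P(A\mid\Sigma_1^m)$ is constant. If this holds for all $m$,
  then $A$ is independent of $\Sigma$, hence of itself, and so
  $P(A)\in\{0,1\}$.

  Finally, $T_1$ is a single cycle. Suppose that $T_{k-1}$ is one too.
  During a full round of $T_{k-1}$, hand $k$ moves once for each state
  in which no earlier hand shows $1$, that is,
  $D=\prod_{j<k}(\pi_j-1)$ times. Hence $T_k$ is a single cycle if and
  only if $\gcd(D,\pi_k)=1$. The claim follows by induction.
\end{proof}

\subsection{Statistics}
\label{secStatistics}

The only statistic that we need is the probability $v_k$ of observing
type $k$. As in \cite{D}, we denote
\begin{align}
  \label{Thresholds}
  w_k:=\sum_{j=2}^k\frac{1}{f_j}+\frac{\pi_k}{f_k},
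  \qquad
  u_t:=\min\{k:w_k>t\}.
\end{align}

\begin{lemma}
  \label{lemTypes}
  We have $v_k\le tp_k$. If $w_k\le t$ then $v_k=1$.
\end{lemma}
\begin{proof}
  The first claim is the union bound. As for the second, Lemma
  \ref{lemRule} gives $N_j-N_{j+1}\le N_j/\pi_j+1$, which can be
  written as
  \begin{align}
    \frac{N_{j+1}}{f_{j+1}}\ge\frac{N_j}{f_j}-\frac{1}{f_{j+1}}.
  \end{align}
  Summing over $j<k$ and using $N_1/f_1=t\ge w_k$, we get
  $N_k\ge\pi_k\ge\Sigma_k$. Thus $k\in\V_t$ by (\ref{Seen}).
\end{proof}

\subsection{Information}
\label{secInformation}

\subsubsection{Probability of a sample}

The next theorem is the core of the argument.

\begin{theorem}
  \label{theoMain}
  Every multiperiodic process satisfies, almost surely,
  \begin{align}
    \label{Product}
    P(K_1^t)=\prod_{k\in\V_t}\frac{1}{\pi_k}
    \prod_{k\notin\V_t}\Bigl(1-\frac{N_k}{\pi_k}\Bigr).
  \end{align}
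  Consequently, its block entropy obeys (\ref{Main}).
\end{theorem}
\begin{proof}
  Fix a sample $x$ of positive probability and let $n_k$ be the number
  of its tokens $\ge k$. Suppose that the numbers below $k$ occupy the
  same positions in $K_1^t$ as in $x$. By Lemma \ref{lemRule}, number
  $k$ does so too if and only if
  \begin{itemize}
  \item $\Sigma_k$ equals the rank of the first $k$ among the tokens
    $\ge k$ of $x$, when $k$ occurs in $x$;
  \item $\Sigma_k>n_k$, when $k$ does not occur in $x$.
  \end{itemize}
  Thus event $(K_1^t=x)$ is the intersection of these conditions, one
  per seed. They are independent and have probabilities $1/\pi_k$ and
  $1-n_k/\pi_k$, respectively. This proves (\ref{Product}), where all
  factors with $k>\max\V_t$ equal $1$.

  Put $A_k:=-\log(1-N_k/\pi_k)$ if $k\notin\V_t$ and $A_k:=0$
  otherwise. Taking the expected negative logarithm of
  (\ref{Product}), we obtain series of nonnegative terms,
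  \begin{align}
    H(K_1^t)=\sum_k v_k\log\pi_k+\sum_k\mean A_k.
  \end{align}
  By Lemma \ref{lemRule}, we have
  $R_k:=P(k\in\V_t\mid N_k)=\min\{1,N_k/\pi_k\}$. Hence inequality
  $\ln y\le y-1$ yields
  \begin{align}
    \mean(A_k\mid N_k)=(1-R_k)\log\frac{1}{1-R_k}\le R_k\log e,
  \end{align}
  where the middle term is read as $0$ for $R_k=1$. Therefore
  $0\le\mean A_k\le v_k\log e$, which gives (\ref{Main}).
\end{proof}

\subsubsection{Block entropy}

We now recover the sandwich bound of \cite{D}, with smaller constants.

\begin{theorem}
  \label{theoMoment}
  For every multiperiodic process, $t\ge 1$, and $q\ge 1$,
  \begin{align}
    \label{Moment}
    u_t-1\le H(K_1^t)\le
    (\mean V_t)\bigl((eq+1)\log t+eq\log\mean K_0^{1/q}\bigr)+2.
  \end{align}
  In particular, (\ref{Original}) holds.
\end{theorem}
\begin{proof}
  For $k<u_t$, Lemma \ref{lemTypes} gives $v_k\log\pi_k\ge 1$, so the
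  lower bound follows from (\ref{Main}). For the upper bound, apply
  $\ln(ey)\le y$ to $y=\pi_k/(tk^e)$. Since
  $v_k\pi_k\le tp_k\pi_k\le t$, we get
  \begin{align}
    \label{Termwise}
    v_k\ln(e\pi_k)\le v_k\ln t+eq\,v_k\ln k^{1/q}+k^{-e}.
  \end{align}
  We have $\sum_k k^{-e}\le 1+2^{-e}+2^{1-e}/(e-1)<4/3<2\ln 2$. The
  Jensen inequality with weights $v_k/\mean V_t\le tp_k$ gives
  \begin{align}
    \sum_k\frac{v_k}{\mean V_t}\ln k^{1/q}
    \le\ln\sum_k tp_kk^{1/q}=\ln\bigl(t\mean K_0^{1/q}\bigr).
  \end{align}
  Summing (\ref{Termwise}) over $k$ and dividing by $\ln 2$, we obtain
  (\ref{Moment}) from (\ref{Main}). Bound (\ref{Original}) follows
  since $eq+1\le e(q+2)$ and $K_0\ge 1$.
\end{proof}

The entropy rate is obtained by passing to the limit term by term.

\begin{theorem}
  \label{theoRate}
  A multiperiodic process satisfies $H(K_1^t)/t\to 0$ if and only if
  $H(K_0)<\infty$. This is the case whenever $\mean K_0^{1/q}<\infty$
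  for some $q\ge 1$.
\end{theorem}
\begin{proof}
  By (\ref{Main}), Lemma \ref{lemTypes}, and $\pi_k\le 1/p_k$,
  \begin{align}
    \frac{H(K_1^t)}{t}\le
    \sum_k\min\Bigl\{\frac{1}{t},p_k\Bigr\}\log\frac{e}{p_k}.
  \end{align}
  If $H(K_0)<\infty$, the right side tends to $0$ by dominated
  convergence. Otherwise $H(K_1^t)=\infty$ for all $t$. The last claim
  follows from (\ref{Moment}) with $t=1$.
\end{proof}

\subsection{Examples}
\label{secExamples}

One computation covers both the linear periods and their ergodic
replacement.

\begin{theorem}
  \label{theoLaws}
  Let $c>0$, $\alpha=(c+1)/c$, and $\beta=1/\alpha$. Suppose that
  \begin{align}
    \label{Growth}
    \pi_k\asymp k,
    \qquad
    \sum_{j<k}\frac{1}{\pi_j}=\frac{\ln k}{c}+O(1).
  \end{align}
  Then $p_k\asymp k^{-\alpha}$, $\mean V_t\asymp t^\beta$, and
  $H(K_1^t)\asymp t^\beta\log t$. In particular, laws (\ref{Laws})
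  hold and the entropy rate is zero.
\end{theorem}
\begin{proof}
  Since $\ln(1-1/\pi_j)=-1/\pi_j+O(j^{-2})$, we have
  $f_k\asymp k^{-1/c}$. Hence $p_k=f_k/\pi_k\asymp k^{-\alpha}$ and
  $w_k\le(k+\pi_k)/f_k\le Ck^\alpha$ for a constant $C$. Put
  $m:=(t/C)^\beta$. By Lemma \ref{lemTypes},
  \begin{align}
    v_k=1 \text{ for } k\le m,
    \qquad
    v_k=O\bigl((m/k)^\alpha\bigr) \text{ for } k>m.
  \end{align}
  The indices $k\le m$ contribute $\lfloor m\rfloor$ to $\sum_k v_k$
  and an amount $\asymp m\log m$ to each sum in (\ref{Main}). As
  $\alpha>1$, comparison with integrals shows that the indices $k>m$
  contribute $O(m)$ and $O(m\log m)$, respectively.
\end{proof}

\subsubsection{Linear periods}

The periods proposed in \cite{D} have all the claimed properties
except ergodicity.

\begin{theorem}
  \label{theoLinear}
  For every $c>0$, periods $\pi_k=1+\lceil ck\rceil$ satisfy
  (\ref{Growth}), but the process is not ergodic.
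\end{theorem}
\begin{proof}
  Condition (\ref{Growth}) holds since $1/\pi_k=1/(ck)+O(k^{-2})$.

  It remains to refute (\ref{Coprime}). If $c$ is an integer, then
  $c+1$ divides both $\pi_{c+1}-1=c(c+1)$ and $\pi_{c+2}=(c+1)^2$.
  Suppose that $c$ is not an integer. The increments $\pi_{k+1}-\pi_k$
  lie in $\{\lfloor c\rfloor,\lceil c\rceil\}$ and their averages tend
  to $c$, so both values occur infinitely often. One of these values
  is odd, so the parity of $\pi_k$ changes infinitely often. Hence
  some odd $\pi_j$ precedes an even $\pi_k$, and $2$ divides
  $\gcd(\pi_j-1,\pi_k)$.
\end{proof}

\subsubsection{Dyadic periods}

Rounding up to a power of two, with an adjusted slope, repairs the
example.

\begin{theorem}
  \label{theoDyadic}
  For $c>0$, let $\pi_k$ be the least of the numbers $2,4,8,\ldots$
  that is not smaller than $ck/\ln 4$. Then (\ref{Growth}) holds and
  the process is ergodic.
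\end{theorem}
\begin{proof}
  Condition (\ref{Coprime}) holds because $\pi_j-1$ is odd and $\pi_k$
  is a power of two. Clearly, $\pi_k\asymp k$. Group the indices by
  their period. For $n\ge 1$, period $2^n$ is shared by
  $2^{n-1}(\ln 4)/c+O(1)$ indices, which add $(\ln 2)/c+O(2^{-n})$ to
  $\sum_j 1/\pi_j$. The indices $j<k$ form $\log k+O(1)$ complete
  groups and at most one incomplete group. Since $\ln 2\cdot\log k=\ln k$,
  we obtain (\ref{Growth}).
\end{proof}

\section{Conclusion}
\label{secConclusion}

The entropic properties of multiperiodic processes follow from the
product formula (\ref{Product}) and the two bounds of Lemma
\ref{lemTypes}. This route yields the sandwich bound, the zero entropy
rate, and Hilberg's law of \cite{D}, each in a stronger form.
Ergodicity is a separate, arithmetic property of the periods. It fails
for the linear periods and holds for the dyadic ones, which realize
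every Hilberg exponent $\beta\in(0,1)$.

None of these sources is mixing. The problem posed in \cite{D}, of
finding a simple strongly mixing source with zero entropy rate and
Hilberg's law, is not addressed here.

\end{document}
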